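# On the lifetime of mean field game equilibria under iterated best response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field game equilibrium gives the players of a large finite game a strategy from which none can gain much by deviating. This paper asks how long that strategy lasts if all players repeatedly replace their Markov strategy by the exact best response to the previous one. The setting is a symmetric, continuous time, finite horizon game with $N+1$ players and two states. The control cost is quadratic, the background jump rate is positive, and the other costs are smooth and reward following the crowd. Play starts close to the initial value of the equilibrium, which is assumed to be interior.

The answer depends on the spectral radius of the linearized mean field best response map. If it exceeds one, the population leaves the equilibrium trajectory after $\log^*N+O(1)$ rounds, where $\log^*$ is the iterated logarithm, and a scalar recursion predicts the round to within one. If it is less than one, the population follows the trajectory for at least a constant times $N$ rounds, whether or not the Nash equilibrium of the finite game selects it. The marginal case is not treated. For the follow the crowd game of Hajek and Livesay, the worst case number of rounds needed to compute the Markov perfect equilibrium to a small fixed accuracy is bounded below the critical horizon, and is of order exactly $N$ above it.

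## I. Introduction and related work

Mean field games (MFGs) were introduced by Huang, Caines, and Malhamé [1] and by Lasry and Lions [2], and the finite state theory was developed by Gomes, Mohr, and Souza [3]. In the finite state setting, the game with finitely many players has a unique Markov perfect equilibrium, even when its mean field limit has many equilibria.

The paper of Hajek and Livesay [4] examines this contrast for two states, and it contains two best response maps. The map $BR$ acts on feedback policies in the game with $N+1$ players, and its fixed point is the Markov perfect equilibrium. The map $\mathcal T$ acts on population trajectories, and its fixed points are the MFG equilibria. It is conjectured in [4] that the limits of Markov perfect equilibria are the stable fixed points of $\mathcal T$. That paper iterates $\mathcal T$ but not $BR$. The question here is what happens when $BR$ is iterated starting from a fixed point of $\mathcal T$.

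The papers [5] and [6] identify the limit of the Markov perfect equilibria in symmetric two state games without background jumps. It is given by the entropy solution of the master equation. The paper [7] studies which MFG equilibria are limits in an optimal stopping game. These works concern exact equilibria of the finite game rather than the route to them.

The closest work is that of Höfer, Laurière, Soner, and Yan [8]. They prove that in finite state games the iterates of $BR$ converge to the Markov perfect equilibrium from any initial policy, faster than any geometric rate, with constants depending on $N$. Iterations of this type also underlie the numerical method of [9]. Thus an MFG equilibrium that the finite game does not select is eventually abandoned, and the issue is how soon. Briani and Cardaliaguet [10] study stability and learning within the mean field game itself, where an exact equilibrium is never left.

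Several of the tools below are standard. These are Jacobi's conjugate point criterion, monotone iteration for games with complementarities (see [11] for MFGs), comparison with a Lipschitz solution of the master equation in the spirit of [12], and martingale estimates for fluid limits [13].

## II. Problem formulation

Each of $N+1$ players has a state $i\in\{0,1\}$, which flips at rate $\alpha+\eta$, where $\alpha\ge0$ is the player's control. Let $\theta$ be the fraction of the other players in state 0. Then $x=2\theta-1$ lies in the lattice $\mathbb L_N=\{-1,-1+\ell,\dots,1\}$, where $\ell=2/N$. The player pays $f_i(x)+\alpha^2/2$ per unit time and $\psi_i(x)$ at time $T$. Put $F=f_1-f_0$ and $G=\psi_1-\psi_0$. Throughout the paper we assume
$$\eta>0,\qquad f_i,\psi_i\in C^1[-1,1],\qquad F'>0,\qquad G'\ge0. \tag{1}$$
Let $\Gamma=2(T\max_i\|f_i\|_\infty+\max_i\|\psi_i\|_\infty)$ and $y_\pm=\max(\pm y,0)$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the number of rounds.

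*a) Best response for $N+1$ players.* A *policy* is a function $Y:\mathbb L_N\times[0,T]\to[-\Gamma,\Gamma]$ that is continuous in time. A player following it uses control $Y_+$ in state 1 and $Y_-$ in state 0. Suppose the reference player is in state $i$ and the others follow $Y$. The process $X$ seen by the reference player has the following rates, with generator denoted by $L^i$:
$$
\begin{array}{c|l}
\text{transition}&\text{rate}\\ \hline
x\to x+\ell&\frac N2(1-x)\big(Y(x+(1-i)\ell,t)_++\eta\big)\\
x\to x-\ell&\frac N2(1+x)\big(Y(x-i\ell,t)_-+\eta\big)
\end{array}
$$
The reference player's cost-to-go solves
$$-\dot u_i=f_i+L^iu_i+\min_{\alpha\ge0}\Big\{\tfrac{\alpha^2}2+(\alpha+\eta)(u_{1-i}-u_i)\Big\},\qquad u_i(\cdot,T)=\psi_i. \tag{2}$$
By the usual verification argument, $u_i$ is the least cost over all predictable controls, also in an enlarged filtration. Since $|u_i|\le\Gamma/2$, the best response is the policy $BR(Y)=u_1-u_0$. The unique fixed point $Y^N_{\rm MP}$ of $BR$ is the Markov perfect equilibrium [3], [4].

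*b) Mean field equilibria and their stability.* Let
$$b(x,y)=y-x|y|-2\eta x,\qquad h(y)=\tfrac12y|y|+2\eta y .$$
For a deterministic path $x$, let $z[x]$ solve $-\dot z=F(x)-h(z)$ with $z_T=G(x_T)$. This is the difference between the optimal costs from states 1 and 0 of a single player facing $x$. The path $\tilde x=\mathcal T(x)$ solves $\dot{\tilde x}=b(\tilde x,z[x])$ from a given initial value.

Fix an MFG equilibrium $x^*=\mathcal T(x^*)$ with $|x^*_0|<1$, and put $y^*=z[x^*]$. The path $x^*$ stays in $(-1,1)$. Define
$$A_t=|y^*_t|+2\eta,\qquad B_t=1-x^*_t\operatorname{sgn}y^*_t,\qquad \phi_t=F'(x^*_t),\qquad g=G'(x^*_T).$$
For almost every $t$, either $y^*_t\ne0$ or $x^*_t=0$. Indeed, almost everywhere on $\{y^*=0\}$ we have $\dot y^*=0$, so $x^*$ equals the only zero of $F$, so $0=\dot x^*=-2\eta x^*$. Hence $b$ is differentiable at almost every point of the equilibrium. The Gateaux derivative of $\mathcal T$ at $x^*$ is the positive operator $K:\xi\mapsto\tilde\xi$ on $C[0,T]$ given by
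$$-\dot\zeta=\phi\xi-A\zeta,\quad\zeta_T=g\xi_T,\qquad\dot{\tilde\xi}=B\zeta-A\tilde\xi,\quad\tilde\xi_0=0 .$$
Let $\rho$ be its spectral radius. The equilibrium is *stable* if $\rho<1$ and *unstable* if $\rho>1$.

*c) Lifetime of an equilibrium.* Start from the decentralized policy of the equilibrium and iterate:
$$Y^N_0(x,t)=y^*_t,\qquad Y^N_{k+1}=BR(Y^N_k).$$
In *round* $k$, all $N+1$ players use $Y^N_k$. Every round starts from the same deterministic initial state, which satisfies $|X_0-x^*_0|\le N^{-1/3}$.

**Definition 1.** Let $q^N_k(\epsilon)$ be the probability that $\sup_t|X_t-x^*_t|\le\epsilon$ in round $k$. The *lifetime* of the equilibrium is
$$\tau_N(\epsilon)=\inf\{k\ge0:q^N_k(\epsilon)<3/4\}.$$

Define scalar functions by $p_0=0$ and
$$-\dot p_{k+1}=\phi+(Bp_k-2A)p_{k+1},\quad p_{k+1}(T)=g,\qquad I_k(t)=\int_t^TBp_k\,ds. \tag{3}$$
Let $\kappa_N=\min\{k:I_k(0)\ge\log N\}$. Let $\log^*u$ be the number of times the logarithm must be applied to $u$ to reach a value at most one.

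**Theorem 1.** *Assume (1) and $\rho>1$. Then $\kappa_N=\log^*N+O(1)$. For every sufficiently small $\epsilon>0$, as $N\to\infty$,*
$$\min_{k\le\kappa_N-2}q^N_k(\epsilon)\to1,\qquad\min_{k\le\kappa_N+1}q^N_k(\epsilon)\to0 .$$
*In particular, $|\tau_N(\epsilon)-\kappa_N|\le1$ for large $N$.*

**Theorem 2.** *Assume (1) and $\rho<1$. For every $\epsilon>0$ there is $c>0$ such that $\min_{k\le cN}q^N_k(\epsilon)\to1$. Moreover, for large $N$ and all $k\le cN$, $|Y^N_k(X_0,0)-y^*_0|\le\epsilon$.*

The order $N$ cannot be improved, by the next proposition. Its first assertion is the convergence argument of [8] with the dependence on $N$ made explicit.

**Proposition 1.** *There is an integer $C_*$ such that $\|BR^k(Y)-Y^N_{\rm MP}\|_\infty\le2\Gamma e^{-k}$ for all policies $Y$ and all $k\ge C_*N$. If $\tau_N(\epsilon)>C_*N$, then under the Markov perfect equilibrium $X$ stays within $\epsilon$ of $x^*$ with probability at least $3/4-o(1)$. So for small $\epsilon$ and large $N$, two distinct equilibria with the same initial value cannot both have lifetime above $C_*N$.*

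See Appendices C and D for the proofs.

*d) Contributions of the paper.* Theorems 1 and 2 show that stability under $\mathcal T$ has an exact meaning in the finite game when $\rho\neq1$. It decides whether the equilibrium lasts about $\log^*N$ rounds or at least order $N$ rounds. One might expect an unstable equilibrium to last order $\log N$ rounds, the time for noise of size $N^{-1/2}$ to grow by factors of $\rho$. It ends much sooner because the players learn to react to the noise, and the gain of their feedback is exponentiated in each round.

Theorem 2 also gives a lower bound, linear in $N$, for the algorithm of [8]. Section IV works out both results for the main example of [4].

The cases $\rho=1$ and $\eta=0$ are not treated, nor are damped iterations. Theorem 1 concerns the first departure from the equilibrium and makes no claim about later rounds. The conjecture of [4] is neither used nor proved.

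## III. Growth of the feedback gains

Informally, $p_k(t)$ is the slope in $x$ of the $k$th best response at $x^*_t$, in the limit of large $N$. In round $k$, a disturbance at time $t$ is amplified by about $e^{I_k(t)}$. The next best response anticipates this, so $p_{k+1}$ is of order $e^{I_k}$. Whether the sequence stays bounded is decided by the solution of
$$\dot J=B\zeta-AJ,\qquad-\dot\zeta=\phi J-A\zeta,\qquad J_T=1,\quad\zeta_T=g. \tag{4}$$

**Lemma 1.** *We have $\rho<1$ if and only if $J>0$ on $[0,T]$. We have $\rho>1$ if and only if $J$ has a zero in $(0,T)$.*

*Proof.* Note that $J=KJ+J_0e^{-\int_0^tA}$, and that $\zeta_t>0$ if $t<T$ and $J>0$ on $(t,T]$. There are three cases.

If $J>0$ on $[0,T]$, then $KJ\le(1-c)J$, so $\rho<1$.

If $0$ is the only zero of $J$, then $KJ=J$ and $J_t\ge ct$. Thus $|K\xi|\le C\|\xi\|_\infty J$, the powers of $K$ are bounded, and $\rho=1$.

Otherwise let $t_c\in(0,T)$ be the largest zero, and let $\xi=J\mathbf 1_{[t_c,T]}$. Then $(K\xi)_{t_c}>0$, and $K\xi=J+(K\xi)_{t_c}e^{-\int_{t_c}^tA}$ on $[t_c,T]$. So $K\xi\ge(1+c)\xi$ and $\rho>1$. ∎

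The solution of (3) is
$$p_{k+1}(t)=g\,e^{I_k(t)-2\int_t^TA}+\int_t^T\phi_s\,e^{I_k(t)-I_k(s)-2\int_t^sA}\,ds. \tag{5}$$
By induction, $p_k$ is nondecreasing in $k$. Up to the largest zero of $J$, it is bounded by $p=\zeta/J$, which solves the Riccati equation $-\dot p=\phi+(Bp-2A)p$.

If $\rho>1$, then $I_k(t_c)\to\infty$. Otherwise (5) would bound the $p_k$ on $[t_c,T]$, and their limit would solve the Riccati equation there. This is impossible because $p(t)\to\infty$ as $t\downarrow t_c$.

To control the slopes near the equilibrium, fix a small $r>0$. The *box* at time $t$ is the set $\{|x-x^*_t|\le r,\ |y-y^*_t|\le r\}$. Let $A^\pm,B^\pm,\phi^\pm$ be the suprema ($+$) and infima ($-$) over the box of $|y|+2\eta$, $1-x\operatorname{sgn}y$, and $F'(x)$. Define $g^\pm$ likewise from $G'$ at time $T$. For small $r$, both $B^-$ and $\phi^-$ are bounded away from zero. For two points in the box,
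$$b(x,y)-b(x',y')=\tilde B(y-y')-\tilde A(x-x'),\qquad h(y)-h(y')=\hat A(y-y'), \tag{6}$$
with $\tilde B\in[B^-,B^+]$ and $\tilde A,\hat A\in[A^-,A^+]$.

Define $p^\pm_k$ and $I^\pm_k$ by (3) with coefficients $\phi^\pm,B^\pm,A^\mp,g^\pm$. Writing $\beta^\pm_k=B^\pm p^\pm_k-A^\mp$, the recursion reads
$$-\dot p^\pm_{k+1}=\phi^\pm+(\beta^\pm_k-A^\mp)p^\pm_{k+1}. \tag{7}$$
These sequences are nondecreasing in $k$, and $p^-_k\le p_k\le p^+_k$. As $r\to0$ the coefficients converge boundedly almost everywhere, so $p^\pm_k\to p_k$ uniformly for each fixed $k$. Formula (5) gives
$$p^\pm_{k+1}(t)\le Ce^{I^\pm_k(t)},\qquad\text{and, if }\rho>1,\quad p^-_{k+1}(t)\ge ce^{I^-_k(t)}\ \text{ for }t\le t_c. \tag{8}$$
For the lower bound, restrict the integral in (5) to $s\ge(t_c+T)/2$, where $I^-_k(s)\le\int_s^TBp\le C$. The constants in (8) are uniform in small $r$.

The next lemma says that both sequences grow as towers of exponentials, and that they stay less than one round apart.

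**Lemma 2.** *Suppose $\rho>1$, and let $t_*=t_c/2$. If $r$ is small enough, then:*

1. *$\log^*I^\pm_k(t)=k+O(1)$, uniformly for $t\le t_*$.*
2. *For large $k$, $I^-_{k+1}(t)\ge I^+_k(t)^5$ for all $t\le t_*$.*
3. *For large $k$, $I^-_k(0)\ge I^+_k(t_*)^5$.*

See Appendix A for a proof.

## IV. Lifetimes for follow the crowd

The follow the crowd game of [4] has $f_0=(1-x)/2$, $f_1=(1+x)/2$, and $\psi_i=0$. Let $0<\eta<1/2$, and put
$$\nu=\sqrt{1-4\eta^2},\qquad T_c=(\pi-\arccos2\eta)/\nu .$$
For $T>T_c$ there are finitely many equilibria with $x_0=0$. Exactly two of them, $\pm x^+$, have no zero in $(0,T)$, and $x^+>0$ on $(0,T]$. See [4, Section III-A] and [6, Lemma 3.3 and Proposition 3.2].

Let $n_N(\delta)$ be the least $k$ such that $\|BR^k(Y)-Y^N_{\rm MP}\|_\infty\le\delta$ for every policy $Y$.

**Theorem 3.** *Consider the follow the crowd game with $0<\eta<1/2$. Fix sufficiently small $\epsilon,\delta>0$.*

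*(a) Suppose $T>T_c$ and $x_0=0$. Every equilibrium other than $\pm x^+$ has lifetime $\log^*N+O(1)$. The equilibria $\pm x^+$ have lifetime at least $cN$. If $N$ is odd and the players start equally divided, then both have lifetime $\Theta(N)$.*

*(b) If $T<T_c$, then $n_N(\delta)=O(1)$. If $T>T_c$, then $n_N(\delta)=\Theta(N)$.*

*Proof.* We first apply Lemma 1 to each equilibrium.

For the zero equilibrium, $J_t=\nu^{-1}\sin(\nu(T-t)+\arccos2\eta)$. So it is stable for $T<T_c$ and unstable for $T>T_c$, as was conjectured on numerical grounds in [4].

For $x=x^+$ we have $y>0$ on $[0,T)$. The function $w=Jy-\zeta x$ satisfies $w_T=0$ and $\dot w=-Jy^2/2-\zeta xy$. If $J$ had a largest zero $t_c\ge0$, this would give $w_{t_c}>0$. But $w_{t_c}=-\zeta_{t_c}x_{t_c}\le0$. So $\pm x^+$ are stable.

For any other nonzero equilibrium, we may assume $x_T>0$ by symmetry. The pair $(\dot x,\dot y)$ solves the differential equations in (4), so $J\dot y-\zeta\dot x$ is constant and equal to $-x_T$. If $J>0$ on $(0,T]$, then $(\dot x/J)'=-Bx_T/J^2<0$. So $\dot x$ can change sign only from positive to negative. Since $x_0=0<x_T$, this forces $x>0$ on $(0,T]$, a contradiction. These equilibria are therefore unstable.

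Part (a) now follows from Theorems 1 and 2, except for the last upper bound. With an equal initial division, the Markov perfect equilibrium follows each of $\pm x^+$ with probability at most $1/2$, by symmetry. So Proposition 1 gives that bound.

For $T>T_c$, the upper bound in (b) is Proposition 1. By Theorem 2, the iterations started from $x^+$ and $-x^+$ stay close to $y^+_0>0$ and $-y^+_0$, respectively, at the point $(X_0,0)$ for $cN$ rounds. They cannot both be within $\delta$ of $Y^N_{\rm MP}$, which gives the lower bound. The case $T<T_c$ is proved at the end of Appendix D. ∎

## Appendix A. Proof of Lemma 2

By (8), with constants uniform in small $r$,
$$I^+_{k+1}(t)\le C\int_t^Te^{I^+_k},\qquad I^-_{k+1}(t)\ge c\int_t^{t_c}e^{I^-_k}\quad(t\le t_c). \tag{9}$$
All the functions $I$ are nonincreasing in $t$. Let $\delta_j=2^{-j}t_c/16$, so that $\sum_{j\ge0}\delta_j=t_c/8$.

*Part 1.* We have $I^+_{k+1}(0)\le Ce^{I^+_k(0)}$, which gives $\log^*I^+_k(0)\le k+O(1)$.

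For the other direction, let $m_{j+1}=e^{m_j/2}$, with $m_0$ so large that $c\delta_je^{m_j/2}\ge1$ for all $j$. Choose $k'$ with $I_{k'}(t_c)>m_0$, and then $r$ so small that $I^-_{k'}(t_c)\ge m_0$. Since $I^-_{k+1}(s-\delta_j)\ge c\delta_je^{I^-_k(s)}$, induction gives $I^-_{k'+j}(7t_c/8)\ge m_j$. Finally, $\log^*m_j=j+O(1)$.

*Part 2.* Suppose that $I^-_{k+1}\ge I^+_k+m+j$ on $[0,s]$, where $s\le t_c$. For $t\le s-\delta_j$, (9) and monotonicity give
$$I^-_{k+2}(t)\ge ce^{m+j}\int_t^se^{I^+_k}\ge c_1\delta_je^{m+j}I^+_{k+1}(t), \tag{10}$$
where $c_1$ does not depend on $m$ or $r$. Also $I^+_{k+1}(t)\ge I_1(t_c)>0$. Fix $m$ so large that, for all $j\ge0$,
$$c_1\delta_je^{m+j}\ge\max\{6,\ 1+(m+j+1)/I_1(t_c)\}.$$
Then the supposition holds again on $[0,s-\delta_j]$, with $k+1$ and $j+1$ in place of $k$ and $j$.

To start the induction, note that $I_k(3t_c/4)$ grows faster than linearly in $k$, by the proof of part 1. Also $I_{k+1}-I_k$ is nonincreasing in $t$. So for some $k$ we have $I_{k+1}\ge I_k+m+1$ on $[0,3t_c/4]$. For small $r$, the supposition then holds with $j=0$ and $s=3t_c/4$.

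It follows that $I^-_{k+1}\ge6I^+_k$ on $[0,5t_c/8]$ for all large $k$. For $t\le t_*$, Jensen's inequality gives
$$I^-_{k+2}(t)\ge c\int_t^{5t_c/8}e^{6I^+_k}\ge c\Big(\int_t^{5t_c/8}e^{I^+_k}\Big)^6\ge c\,I^+_{k+1}(t)^6 .$$
Since $I^+_{k+1}(t_*)\to\infty$, part 2 follows.

*Part 3.* If $I^-_k(s)\ge I^+_k(t_*)+m+j$, then (9) gives, after decreasing $c_1$ if necessary,
$$I^-_{k+1}(s-\delta_j)\ge c_1\delta_je^{m+j}I^+_{k+1}(t_*).$$
So the same induction applies. For small $r$ it can be started at $s=t_c/4$, because
$$I_k(t_c/4)-I_k(t_*)\ge ce^{I_{k-1}(t_*)}\to\infty .$$
Hence $I^-_k(t_c/8)\ge6I^+_k(t_*)$ for large $k$. Then $I^-_{k+1}(0)\ge ce^{6I^+_k(t_*)}\ge cI^+_{k+1}(t_*)^6$, which proves part 3. ∎

## Appendix B. Comparison with the mean field iterates

This section shows that, near the equilibrium, $Y^N_k$ is close to a limit $Y_k$ for as long as the amplification is moderate. Some notation and two lemmas come first. No assumption is made on $\rho$.

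Let $Y_0(x,t)=y^*_t$. A *$k$-path* is a solution of $\dot x=b(x,Y_k(x,t))$ in $[-1,1]$. If $\bar x$ is the $k$-path starting from $(x,t)$, define
$$Y_{k+1}(x,t)=z[\bar x]_t,\qquad\Xi_k(x,t)=|\bar x_T-x^*_T| .$$
By induction, each $Y_k$ is continuous, bounded by $\Gamma$, and Lipschitz in $x$. The *tube* $D_k(a)=\{\Xi_k\le a\}$ is a union of $k$-paths.

**Lemma 3.** *(a) $Y_k$ is nondecreasing in $x$, and $Y_k(x^*_t,t)=y^*_t$. Also $(Y_{k+1}-Y_k)(x-x^*_t)\ge0$, and $\Xi_{k+1}\ge\Xi_k$.*

*(b) There is $a>0$, depending on $r$ but not on $k$, such that on $D_k(a)$ the quantities $|x-x^*_t|$, $|Y_k-y^*_t|$, and $|Y_{k+1}-y^*_t|$ are at most $r/2$.*

*(c) On $D_k(a)$, the Lipschitz constants in $x$ of $Y_k$ and $Y_{k+1}$ are at most $p^+_k(t)$ and $p^+_{k+1}(t)$. The distance between two $k$-paths in $D_k(a)$ grows after time $t$ by a factor of at most $e^{I^+_k(t)}$.*

*Proof.* (a) The map $z$ preserves order, $k$-paths do not cross, and $x^*$ is a $k$-path for every $k$. This gives the first sentence, and it gives $Y_1\ge Y_0$ above $x^*$. Suppose $Y_k\ge Y_{k-1}$ above $x^*$. Since $b$ is nondecreasing in $y$, each $k$-path there lies above the $(k-1)$-path from the same point. Hence $\Xi_k\ge\Xi_{k-1}$ and $Y_{k+1}\ge Y_k$ there. The region below $x^*$ is similar.

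(b) By (a), the distance from a $k$-path to $x^*$ decays at exponential rate at most $A$. So it never exceeds $C\Xi_k$. Since $z$ is Lipschitz in the supremum norm, $|Y_k-y^*|\le|Y_{k+1}-y^*|\le C\Xi_k$.

(c) The bound for $Y_0$ is trivial, and the bound for $Y_k$ comes from the previous step because $D_k(a)\subset D_{k-1}(a)$. Let $\Delta\ge0$ be the difference of two $k$-paths in the tube, and let $Z\ge0$ be the difference of $Y_{k+1}$ along them. By (6),
$$\dot\Delta\le\beta^+_k\Delta,\qquad-\dot Z\le\phi^+\Delta-A^-Z .$$
The first inequality bounds the growth of $\Delta$. By (7), $Q=p^+_{k+1}\Delta-Z$ satisfies $\dot Q\le A^-Q$ and $Q_T\ge0$. So $Q\ge0$. ∎

Let $L^*$ be the generator obtained from the table in Section II by evaluating $Y$ at $(x,t)$ in both rates. A *crowd process* for $Y$ is a process $X$ with the rates of $L^{\iota_t}$, for some predictable process $\iota_t\in\{0,1,*\}$. By the *drift* of a process we mean the density of its compensator. When $X_t=x$, for any real $y$,
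$$|\text{drift of }X-b(x,y)|\le2\max_{x'\in\mathbb L_N,\ |x'-x|\le\ell}|Y(x',t)-y| . \tag{11}$$
The martingale part $M$ of $X$ has jumps of size $\ell$ and predictable quadratic variation at most $C/N$. By the inequalities of Doob and Bernstein,
$$\mathbb E\sup|M|\le CN^{-1/2},\qquad\mathbb P\big(\sup|M|>N^{-2/5}\big)\le\pi_N:=2e^{-cN^{1/5}}. \tag{12}$$

**Lemma 4.** *For any policy $Y$ and any continuous path $\bar x$ in $[-1,1]$,*
$$|BR(Y)(x,t)-z[\bar x]_t|\le C\sup\mathbb E\sup_{s\ge t}|X_s-\bar x_s|,$$
*where the outer supremum is over crowd processes for $Y$ started from $(x,t)$.*

*Proof.* For any control of the reference player with values in $[0,\Gamma]$, replacing $X$ by $\bar x$ in the costs changes the expected cost by at most the right side. Minimize over controls for each initial state and subtract. ∎

Put
$$W=e^{\sqrt{\log N}},\qquad\omega_j=W^{4^j},\qquad a_j=a-2jN^{-1/4},$$
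and let $E_j=D_{j-1}(a_j)$, with the convention $D_{-1}=D_0$. Note that $\omega_j=N^{o(1)}$ uniformly for $j\le2\log^*N+1$.

**Proposition 2.** *The following holds for large $N$. Suppose $k\le2\log^*N$ and $I^+_k(t_1)\le\sqrt{\log N}$. For $j\le k+1$, $t\ge t_1$, and lattice points $x'\le x$ in $E_j$ at time $t$,*
$$|Y^N_j(x,t)-Y_j(x,t)|\le\omega_jN^{-2/5}, \tag{13}$$
$$p^-_j(t)(x-x')-\frac{\omega_j}N\le Y^N_j(x,t)-Y^N_j(x',t)\le p^+_j(t)(x-x')+\frac{\omega_j}N . \tag{14}$$
*Further, let $j\le k$, and start a crowd process for $Y^N_j$ in $D_j(a_j-N^{-1/4})$ at a time $t\ge t_1$. With probability at least $1-\pi_N$, it stays within $N^{-1/3}$ of the $j$-path from the same point.*

The error in (14) is far smaller than the error in (13), and smaller than the noise. This is what the proof of Theorem 1 needs.

*Proof.* Both (13) and (14) are trivial for $j=0$. Assume them for some $j\le k$. At times after $t_1$ we have $e^{I^+_j}\le W$ and, by (8), $p^+_j\le p^+_{j+1}\le CW$. By Lemma 3(c), moving $x$ by at most $2N^{-1/3}$ within $D_j(a)$ changes $\Xi_j$ by less than $N^{-1/4}$. Write $D'=D_j(a_j-N^{-1/4})$.

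*Step 1: confinement.* Start $X$ in $D'$, and let $\bar x$ be the $j$-path from the same point. Let $\sigma$ be the first time that $|X-\bar x|\ge N^{-1/3}$. Before $\sigma$, the state $X$ and its lattice neighbors lie in $D_j(a_j)\subset E_j$. By (11) and (13), the drift of $X$ is $b(X,Y_j(X,s))+O(\omega_jN^{-2/5})$.

On the tube, $b(\cdot,Y_j(\cdot,s))$ has Lipschitz constant at most $B^+p^+_j+C$. If $\sup|M|\le N^{-2/5}$, Gronwall's inequality therefore gives
$$\sup_{s\le\sigma\wedge T}|X_s-\bar x_s|\le CW\omega_jN^{-2/5}<N^{-1/3}.$$
This proves the confinement statement. With Lemma 4, it also proves (13) for $j+1$ on all of $D'$. In particular, $(x,Y^N_j)$ and $(x,Y^N_{j+1})$ lie in the box on $D'$.

*Step 2: two coupled copies.* Start $X\ge X'$ in $D'$, with the same process $\iota$. Let them jump separately until they meet, and together afterwards. Then $\Delta=X-X'\ge0$ at all times. Let $\sigma$ be the smaller of their two times from Step 1, so that $\mathbb P(\sigma\le T)\le2\pi_N$.

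By (14), neighboring values of $Y^N_j$ in $E_j$ differ by at most $C\omega_j/N$. By (6), (11), and (14), before $\sigma$,
$$\beta^-_j\Delta-C\omega_j/N\le\text{drift of }\Delta\le\beta^+_j\Delta+C\omega_j/N . \tag{15}$$

*Step 3: the influence of one player.* Let $u_i$ solve (2) for $Y^N_j$, and take neighboring starting points $x,x'$ in $D'$. Let $\iota$ be the state of a reference player who uses the optimal control for one of the two copies. This control is admissible for the other copy, in the joint filtration. Reversing the roles gives the opposite inequality, so (15) and Gronwall's inequality yield
$$|u_i(x,t)-u_i(x',t)|\le C\sup_s\mathbb E\Delta_s\le CW\omega_j/N . \tag{16}$$
Subtracting the two equations (2), we find that $V=Y^N_{j+1}$ satisfies
$$-\dot V=F-h(V)+L^*V+R,\qquad R=(L^1-L^*)u_1-(L^0-L^*)u_0 .$$
The term $|R|$ is at most $N$ times the product of the largest neighboring differences of $Y^N_j$ and of the $u_i$. So $|R|\le CW\omega_j^2/N$ at points that lie in $D'$ together with their neighbors.

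*Step 4: the slope.* Start the coupled copies in $E_{j+1}$, with $\iota\equiv*$. Before $\sigma$, both copies and their neighbors lie in $D'$. Put $Z_s=V(X_s,s)-V(X'_s,s)$. Its drift is
$$-\big(F(X)-F(X')\big)+\hat AZ+O(W\omega_j^2/N),$$
where $\hat A\in[A^-,A^+]$ is adapted. Let $Q$ be either $Z-p^-_{j+1}\Delta$ or $p^+_{j+1}\Delta-Z$. In both cases, (7) and (15) show that before $\sigma$,
$$\text{drift of }Q\le\hat AQ+CW\omega_j^2/N .$$
Also $|Q|\le CW$, and $Q_T\ge0$ if $\sigma>T$. Optional stopping applied to $e^{-\int\hat A}Q$ gives
$$Q_t\ge-CW\omega_j^2/N-CW\pi_N\ge-\omega_{j+1}/N .$$
This is (14) for $j+1$. ∎

Taking $t_1=0$ gives the following consequence. If $k\le2\log^*N$ and $I^+_k(0)\le\sqrt{\log N}$, then for each fixed $\epsilon>0$ and large $N$,
$$q^N_j(\epsilon)\ge1-\pi_N\qquad\text{for all }j\le k. \tag{17}$$
Indeed, the $j$-path from $X_0$ stays within $WN^{-1/3}$ of $x^*$.

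## Appendix C. Proof of Theorem 1

Fix $r$ as in Lemma 2 and $a$ as in Lemma 3. The proof is given after one lemma.

**Lemma 5.** *Suppose $k\le2\log^*N$ and $t_1\le t_*$, and that*
$$I^+_k(t_1)\le(\log N)^{1/2},\qquad I^-_{k+1}(t_1)\ge(\log N)^{5/2}.$$
*Then in round $k+1$, from any state at time $t_1$,*
$$\mathbb P\big(|X_T-x^*_T|\le a/4\big)\le C(\log N)^{-1/2}.$$

*Proof. Step 1: an interval of strong repulsion.* The function $e^{I^-_k}$ is nonincreasing and at most $W$ on $[t_1,T]$. By (8) and monotonicity, $\int_{t_1}^{t_c}e^{I^-_k}\ge c(\log N)^{5/2}$.

Let $t_2$ maximize $(t-t_1)e^{I^-_k(t)}$ over $[t_1,t_c]$, with maximum value $\vartheta$. Splitting the integral at $t_1+1/W$ bounds it by $1+\vartheta\log(TW)$. So $\vartheta\ge c(\log N)^2$. By (8), there is then a number $m\in[1,CW]$ such that
$$\beta^-_{k+1}\ge m\ \text{ on }[t_1,t_2],\qquad m(t_2-t_1)\ge c(\log N)^2 .$$

*Step 2: exit from the tube.* Let $\sigma$ be the first time $s\ge t_1$ at which $\Xi_k(X_s,s)\ge a/2$. Run an independent copy of the round from the same state, giving $X'$ and $\sigma'$, and put $\Delta=X-X'$.

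Before $\sigma\wedge\sigma'\wedge t_2$, both copies and their neighbors lie in $E_{k+1}$. By (6), (11), and (14), the drift of $\Delta$, multiplied by $\operatorname{sgn}\Delta$, is at least $m|\Delta|-C\omega_{k+1}/N$. The jumps of $\Delta$ are $\pm\ell$. Its variance rate $v$ lies in $[8\eta/N,\,C/N]$, and this is where background jumps are needed.

Choose $w^2=C_1/(Nm)$, with $C_1$ so large that $3v/w^2\le2m$. Put
$$\Psi(\Delta)=\log(\Delta^2+w^2),\qquad\chi=\frac{\Delta^2}{\Delta^2+w^2}.$$
Then $\Delta\Psi'=2\chi$, $|\Psi'|\le1/w$, $|\Psi'''|\le C/w^3$, and
$$\Psi''=\frac2{w^2}(1-\chi)(1-2\chi)\ge\frac2{w^2}(1-3\chi).$$
By Taylor's formula, the drift of $\Psi(\Delta)$ is at least
$$2m\chi+\frac v{w^2}(1-3\chi)-\frac{C\omega_{k+1}}{Nw}-\frac C{N^2w^3}\ \ge\ \frac v{w^2}-o(1)\ \ge\ cm .$$
The range of $\Psi$ has length $O(\log N)$. So $\mathbb E[\sigma\wedge\sigma'\wedge t_2-t_1]\le C(\log N)/m$. By independence and Markov's inequality,
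$$\mathbb P(\sigma>t_2)^2\le\frac{C\log N}{m(t_2-t_1)}\le\frac C{\log N}.$$

*Step 3: no return.* Suppose $\sigma\le t_2$ and $\sup|M|\le N^{-2/5}$. Suppose also that the exit is above $x^*$, the other side being similar. Then $X_\sigma\ge\bar x_\sigma$, where $\bar x$ is the $k$-path ending at $x^*_T+a/2$. By Lemma 3(c), $\bar x-x^*\ge a/(2W)$ on $[t_1,T]$.

Assume that $\bar x-X$ reaches $N^{-1/3}$ after $\sigma$, and let $s'$ be the first such time. Let $s_0$ be the supremum of the earlier times at which $X\ge\bar x$. Then $\bar x_{s_0}-X_{s_0}\le\ell$. On $(s_0,s')$, the state $X$ lies between $x^*$ and $\bar x$, and so $X$ and its neighbors lie in $E_{k+1}$.

Since $Y_{k+1}\ge Y_k$ above $x^*$, (11) and (13) show that the drift of $X$ on this interval is at least
$$b(X,Y_k(X,s))-C\omega_{k+1}N^{-2/5}.$$
Gronwall's inequality gives $\bar x_{s'}-X_{s'}\le CW\omega_{k+1}N^{-2/5}<N^{-1/3}$, a contradiction. Hence $X_T\ge x^*_T+a/2-N^{-1/3}$. The lemma follows from Step 2 and (12). ∎

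*Proof of Theorem 1.* Let $\epsilon\le a/4$, and let $k_1$ be the least $k$ with $I^+_k(0)>\sqrt{\log N}$. By part 1 of Lemma 2, $k_1=\log^*N+O(1)$. By (17), $q^N_k(\epsilon)\to1$ uniformly for $k<k_1$. There are now two cases.

Suppose $I^+_{k_1}(t_*)\le\sqrt{\log N}$. By continuity there is $t_1\le t_*$ with $I^+_{k_1}(t_1)=\sqrt{\log N}$. Part 2 of Lemma 2 shows that Lemma 5 applies with $k=k_1$. So $q^N_{k_1+1}(\epsilon)\le C(\log N)^{-1/2}$.

Suppose instead that $I^+_{k_1}(t_*)>\sqrt{\log N}$. Part 3 of Lemma 2 shows that Lemma 5 applies with $k=k_1-1$ and $t_1=0$. So the same bound holds for $q^N_{k_1}(\epsilon)$.

Finally, $I_{k_1-1}(0)\le\sqrt{\log N}$, and part 2 of Lemma 2 gives $I_{k_1+1}(0)\ge I^+_{k_1}(0)^5>\log N$. Thus $\kappa_N\in\{k_1,k_1+1\}$, and the theorem follows. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

The proof of Theorem 2 shows that the region where the iterates are under control loses only a bounded number of lattice points per round.

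*Proof of Theorem 2. Step 1: a local limit.* By Lemma 1, $J>0$ on $[0,T]$. For small $r$, the same holds when (4) is given the coefficients $\phi^+,B^+,A^-,g^+$. The corresponding Riccati solution bounds all the $p^+_k$.

By Lemma 3, there is then a set $\mathcal U=\{|x-x^*_t|\le a'\}$ contained in $D_k(a/2)$ for every $k$. On $\mathcal U$ the $Y_k$ are uniformly Lipschitz in $x$. They are also uniformly Lipschitz in $t$, because $Y_{k+1}$ has a bounded derivative along $k$-paths. They are monotone in $k$ at each point, so they converge uniformly on $\mathcal U$ to a Lipschitz function $Y_\infty$.

Paths started in a narrower set $\mathcal U'$ of the same form stay in $\mathcal U$. Passing to the limit gives $Y_\infty(x,t)=z[\bar x]_t$ on $\mathcal U'$, where $\bar x$ solves $\dot x=b(x,Y_\infty(x,s))$ from $(x,t)$.

*Step 2: a barrier.* Let $\Lambda$ be a Lipschitz constant in $x$ on $\mathcal U$ for both $Y_\infty$ and $b(x,Y_\infty)$. Put $\gamma=2\Lambda+5$ and
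$$S(x,t)=e^{-\gamma t}\big((x-x^*_t)^2+\delta^2\big).$$
Fix $\delta\le\min(1,\epsilon/2)$ so small that $\{S\le3\delta^2\}$ lies in $\mathcal U'$ and within distance $\epsilon$ of $x^*$.

Suppose a policy is within $\delta$ of $Y_\infty$ at $X$ and its neighbors, all of them in $\mathcal U'$. Write $u=|X-x^*_t|$. By (11), for large $N$, the drift of $S(X_t,t)$ is at most
$$e^{-\gamma t}\big[-\gamma(u^2+\delta^2)+2u(\Lambda u+3\delta)+C/N\big]\le-\delta^2e^{-\gamma T}.$$
The jumps of $S$ are $O(1/N)$ and occur at rate $O(N)$. So for a small fixed $\mu>0$, the process $e^{\mu NS}$ has nonpositive drift. We also take $\mu$ so small that $e^{\mu NS}$ changes by a factor of at most 2 between lattice neighbors.

*Step 3: induction on the round.* For constants $\lambda>0$ and $\Upsilon\ge4$ to be chosen, let $\Phi_k=\Upsilon^ke^{\mu N(S-3\delta^2)}$. Consider the statement
$$|Y^N_k-Y_\infty|\le\tfrac\delta2\big(e^{-\lambda t}+\Phi_k\big)\qquad\text{on }\{\Phi_k\le1\}. \tag{18}$$
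Assume (18). Start a crowd process for $Y^N_k$ at a point $(x,t)$ where $\Phi_{k+1}\le1$, and let $\sigma$ be the first time that $\Phi_k\ge1/2$. By Step 2, $\Phi_k(X_s,s)$ is a supermartingale up to $\sigma$. Therefore
$$\mathbb P(\sigma\le T)\le2\Phi_k(x,t),\qquad\mathbb E\int_t^{\sigma\wedge T}\Phi_k(X_s,s)\,ds\le T\,\Phi_k(x,t). \tag{19}$$
Let $\bar x$ be the path of Step 1 from $(x,t)$. By (11), (18), and Gronwall's inequality,
$$\sup_{s\le\sigma\wedge T}|X_s-\bar x_s|\le C\Big(\delta\int_t^{\sigma\wedge T}\big(e^{-\lambda s}+\Phi_k(X_s,s)\big)ds+\ell+\sup|M|\Big).$$
Combining this with (12), (19), and Lemma 4 gives
$$|Y^N_{k+1}-Y_\infty|(x,t)\le C_2\big(\delta e^{-\lambda t}/\lambda+N^{-1/2}+\Phi_k(x,t)\big),$$
where $C_2$ does not depend on $\lambda$, $\Upsilon$, $k$, or $N$. Take $\lambda=4C_2$ and $\Upsilon=\max(4,2C_2/\delta)$. Then (18) holds for $k+1$, provided $C_2N^{-1/2}\le\delta e^{-\lambda T}/4$.

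To start the induction, fix $k_0$ with $|Y_{k_0}-Y_\infty|\le\delta e^{-\lambda T}/4$ on $\mathcal U$. By (13), statement (18) holds for $k_0$ when $N$ is large. So it holds for all $k\ge k_0$.

Now let $c=\mu\delta^2/\log\Upsilon$. For $k_0\le k\le cN$ and large $N$, we have $\Phi_k(X_0,0)\le e^{-\mu\delta^2N/2}$. By (19),
$$q^N_k(\epsilon)\ge1-2e^{-\mu\delta^2N/2}.$$
Also (18) gives $|Y^N_k(X_0,0)-y^*_0|\le\delta+o(1)\le\epsilon$. The rounds $k<k_0$ are covered by (13) and (17). ∎

*Proof of Proposition 1.* Write $\|\cdot\|_t$ for the maximum over $\mathbb L_N$ at time $t$. Changing the policy from $Y$ to $Y'$ changes $L^iu_i$ by at most $N\Gamma\|Y-Y'\|_t$. The comparison principle for (2) gives
$$\|BR(Y)-BR(Y')\|_t\le2N\Gamma\int_t^T\|Y-Y'\|_s\,ds .$$
Hence
$$\|BR^k(Y)-Y^N_{\rm MP}\|_\infty\le2\Gamma\frac{(2\Gamma TN)^k}{k!},$$
which is at most $2\Gamma e^{-k}$ when $k\ge2e^2\Gamma TN$.

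For such $k$, round $k$ can be coupled with the Markov perfect equilibrium so that they differ with probability at most $2(N+1)T\Gamma e^{-k}$. This gives the second assertion. For small $\epsilon$, the $\epsilon$-neighborhoods of two distinct trajectories are disjoint, which gives the third. ∎

*Proof of Theorem 3(b) for $T<T_c$.* Form the functions $Y_k$ from the zero equilibrium. By Lemma 3(a), they have the sign of $x$. On each side of $x=0$, we therefore have $1-x\operatorname{sgn}y\le1$ and $|y|+2\eta\ge2\eta$. The proof of Lemma 3(c) then applies on all of $[0,1]$ and all of $[-1,0]$, with the unperturbed coefficients. It shows that $Y_k$ has Lipschitz constant at most $p_k\le p$, and $p$ is bounded because $T<T_c$.

So Step 1 in the proof of Theorem 2 holds on all of $[-1,1]\times[0,T]$. For any policy $Y$, Gronwall's inequality and Lemma 4 give
$$\|BR(Y)-Y_\infty\|_t\le C\int_t^T\|Y-Y_\infty\|_s\,ds+CN^{-1/2}.$$
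Thus $\|BR^k(Y)-Y_\infty\|_\infty\le2\Gamma(CT)^k/k!+CN^{-1/2}$. This applies to $Y=Y^N_{\rm MP}$ as well, so $n_N(\delta)$ is bounded. ∎
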